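\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\e}{\varepsilon}
\newcommand{\bS}{\mathbf S}
\newcommand{\mm}{\mathbf m}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\jp}[1]{\langle #1\rangle}

\title{\bf The sharp averaging rate for mean field optimal switching\\ with a two-time-scale Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

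\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Wu obtained the convergence, without a rate, of the value of a mean field optimal switching problem whose regime is a finite Markov chain with generator $\e^{-1}\tilde Q+\hat Q$. We prove that the error is $O(\sqrt\e)$ and that this order is attained. The volatility may be degenerate and may depend on the fast regime. Both generators may depend on the state, the mode and their law. We assume Lipschitz coefficients, uniformly irreducible fast classes, locally Lipschitz rewards of quadratic growth, a terminal reward that sees only the class of the regime, and an initial law with enough moments. The switching costs are bounded away from zero, locally Lipschitz in space and $\frac12$-H\"older in time. If the fast stationary laws vary with the state or its law, the drift and the volatility must have bounded oscillation within each class.
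\end{abstract}

\noindent{\bf MSC2020.} 49N80, 93E20, 60J27, 60G40, 35B25.

\medskip
\noindent{\bf Keywords.} Mean field optimal switching, two-time-scale Markov chain, convergence rate, degenerate diffusion, Fisher information.

\section{Introduction}

The two-time-scale approach simplifies a regime-switching model by replacing each class of rapidly communicating regimes with a single averaged regime, see Yin \& Zhang \cite{YZ}. Tao, Wu \& Zhang \cite{TWZ} applied it to optimal switching. Chen, Li \& Wu \cite{CLW} treated mean field optimal switching, building on the obstacle equation on Wasserstein space of Talbi, Touzi \& Zhang \cite{TTZ}. Their limit theorem \cite[Theorem 4.2]{CLW} states that the value function converges to the solution of the averaged problem as the time-scale parameter $\e$ tends to zero. It does not say how much is lost in the reduction. This paper determines the order of that loss.

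Rates are known mainly for uncontrolled systems. For state-dependent fast switching, Mao \& Shao \cite{MS} proved an averaging principle. Sun \& Xie \cite{SX} obtained strong order $1/2$ when the volatility does not depend on the chain, and showed that strong convergence can fail otherwise. When it does depend on the chain, they obtained weak order $1$ for $C^4$ data and uniformly elliptic noise. R\"ockner, Sun \& Xie \cite{RSX} obtained weak rates for nondegenerate slow-fast diffusions with H\"older coefficients. The closest quantitative result we know that combines stopping with mean field interaction is due to Dumitrescu, Gutierrez Pineda \& Tankov \cite{DGT}. For mean field games of optimal stopping they obtain Nash errors of order $\e^{1/6}$ or $\e^{1/3}$. Their fast variable is an autonomous diffusion which does not enter the volatility. It carries common noise, which we do not consider.

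With switching and degenerate noise, the value function is in general only Lipschitz. The usual remedy is to regularize it at a scale $\delta$, as in Krylov \cite{Kr00}, and to add a corrector, as in Evans \cite{Ev}. Four derivatives are then needed. The resulting error terms, $\delta$ and $\e\delta^{-3}$, balance at $\e^{1/4}$. We avoid this loss by putting half of the derivatives on the law of the state.

Our contributions, under Assumption \ref{ass} and a moment condition on the initial law, are as follows.

(i) We prove that the two values differ by at most $C\sqrt\e$ (Theorem \ref{main}). No ellipticity, differentiability or convexity is needed, and the fast generator may depend on the state, the mode and their law. (ii) We show that the original problem has $C\sqrt\e$-optimal randomized feedbacks which observe the regime only through its class. (iii) We show that the order $\sqrt\e$ is attained, with either sign (Proposition \ref{sharp}). We know of no earlier rate for this problem. Our hypotheses on the rewards and costs are stronger than those of \cite{CLW}; Remark \ref{compare} compares the two settings. We identify the limit as the value of the averaged control problem, and use no result of \cite{CLW}.

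Some ideas are borrowed. Measuring the averaging error through the conditional law of the fast variable is familiar from Legoll \& Leli\`evre \cite{LL} and Pepin \cite{Pe}. The dissipation of Fisher information along the heat flow goes back to McKean \cite{McK}. Our commutator estimate is in the spirit of Le Bris \& Lions \cite{LBL}.

Section \ref{s2} states the problem and the theorem. Section \ref{s3} proves two averaging estimates that hold up to an arbitrary stopping time. Section \ref{s4} derives the theorem from them and gives examples, and Section \ref{s5} concludes. Two lemmas are proved in the Appendix.

\medskip
\noindent{\bf Notations.} Put $\delta:=\sqrt\e$, $\jp x:=(1+|x|^2)^{1/2}$ and $\mu(\varphi):=\int\varphi\,d\mu$. The total variation of a measure is $|\mu|$. For a finite set $A$, the space $\R^d\times A$ carries the distance $|x-x'|+\mathbf 1_{a\ne a'}$, and $\cW_1$ is the associated Wasserstein distance. $\mathcal P_2$ denotes the laws with finite second moment. We set
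\[
|\varphi|_*:=\max_{a\in A}\Big(|\varphi(0,a)|+\sup_{x\ne x'}\frac{|\varphi(x,a)-\varphi(x',a)|}{(\jp x+\jp{x'})|x-x'|}\Big),\qquad
\|\mu-\mu'\|:=\sup_{|\varphi|_*\le1}(\mu-\mu')(\varphi).
\]
Then $\cW_1\le C\|\cdot\|$. On a set $\{\mu:\mu(\jp x^3)\le c\}$ the two distances define the same compact topology. For a kernel $k$ on $\R^d$ we write $k_\delta:=\delta^{-d}k(\cdot/\delta)$.

\section{The two-time-scale switching problem}\label{s2}

\subsection{Formulation}

Let $\cN$ be a finite set of modes and $\bS:=\R^d\times\cN$. The finite set $\cM$ of regimes is partitioned into classes $\cM_k$, $k\in\bar\cM$, and $[q]$ is the index of the class of $q$. For a law $\mu$ on $\bS\times\cM$, let $\bar\mu$ be its image on $\bS\times\bar\cM$ and $m$ its marginal on $\bS$.

The data are a drift $b(t,x,i,q,m)\in\R^d$, a volatility $\sigma(t,x,i,q,m)\in\R^{d\times d'}$, generators $\tilde Q=(\tilde\lambda_{pq})$ and $\hat Q=(\hat\lambda_{pq})$ on $\cM$ depending on $(x,i,m)$, switching costs $g_{ij}(t,x)$, and rewards
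\[
F:[0,T]\times\mathcal P_2(\bS\times\cM)\to\R,\qquad H:\mathcal P_2(\bS\times\bar\cM)\to\R .
\]
All of them are Borel measurable.

\begin{assum}\label{ass}
There is $L\ge1$ such that the following hold.

\noindent{\rm(i)} $b,\sigma$ are $L$-Lipschitz in $(x,m)$ under $\cW_1$, and bounded by $L(1+|x|+m(|\cdot|))$.

\noindent{\rm(ii)} The entries of $\tilde Q,\hat Q$ are bounded by $L$ and $L$-Lipschitz in $(x,m)$ under $\cW_1$. Moreover $\tilde\lambda_{pq}=0$ if $[p]\ne[q]$, and
\begin{equation}\label{cut}
\sum_{p\in A,\ q\in\cM_k\setminus A}\tilde\lambda_{pq}\ge 1/L\qquad\text{whenever }\emptyset\ne A\subsetneq\cM_k .
\end{equation}
We write $(\nu_q(x,i,m))_{q\in\cM_k}$ for the stationary law of the $k$-th block.

\noindent{\rm(iii)} Either $\nu$ does not depend on $(x,m)$, or $b$ and $\sigma$ change by at most $L$ when $q$ varies within a class.

\noindent{\rm(iv)} On each set of laws with bounded second moments, $F(t,\cdot)$ and $H$ are bounded and Lipschitz under $\|\cdot\|$, uniformly in $t$.

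\noindent{\rm(v)} $g_{ii}=0$, $g_{ij}\ge1/L$ for $i\neq j$, and $g_{ij}+g_{jl}\ge g_{il}$. Moreover $|g_{ij}(t,\cdot)|_*\le L$ and $|g_{ij}(t,x)-g_{ij}(s,x)|\le L\jp x^2|t-s|^{1/2}$.
\end{assum}

We use the weak formulation. A \emph{control} starting from $(t,\mu)$ is a filtered probability space with a Brownian motion $W$ and an adapted c\`adl\`ag process $(X,I,\alpha)$ on $[t,T]$, together with an $\mathcal F_t$-measurable initial mode $I_{t-}$. We require that $(X_t,I_{t-},\alpha_t)\sim\mu$, that $\E\sup_s|X_s|^2<\infty$, that
\[
dX_s=b(s,X_s,I_s,\alpha_s,m_s)\,ds+\sigma(s,X_s,I_s,\alpha_s,m_s)\,dW_s,
\]
and that $\alpha$ jumps from $p$ to $q$ with intensity $(\e^{-1}\tilde\lambda_{pq}+\hat\lambda_{pq})(X_s,I_s,m_s)$. Here $\mu_s$ is the law of $(X_s,I_s,\alpha_s)$ and $m_s$ is its marginal. The expected switching cost and the gain are
\begin{equation}\label{gain}
G:=\E\sum_{t\le s\le T}g_{I_{s-}I_s}(s,X_s),\qquad J:=\int_t^TF(s,\mu_s)\,ds+H(\bar\mu_T)-G .
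\end{equation}
The value $V^\e(t,\mu)$ is the supremum of $J$ over all controls.

\subsection{Limit system}

For $k,k'\in\bar\cM$, showing only the regime variable, set
\[
\bar b(k):=\sum_{q\in\cM_k}\nu_qb(q),\qquad \bar a(k):=\sum_{q\in\cM_k}\nu_q\,\sigma\sigma^\top(q),\qquad
\bar\lambda_{kk'}:=\sum_{q\in\cM_k}\sum_{q'\in\cM_{k'}}\nu_q\hat\lambda_{qq'} .
\]
Let $\sigma^\circ:=\sum_{q\in\cM_k}\nu_q\sigma(q)$. The block matrix $\bar\sigma(k):=\big(\sigma^\circ,(\sqrt{\nu_q}(\sigma(q)-\sigma^\circ))_{q\in\cM_k}\big)$, padded with zero columns to a common size, satisfies $\bar\sigma\bar\sigma^\top=\bar a$. By \eqref{cut}, $\nu$ is Lipschitz and bounded away from zero. Hence $\bar b,\bar\sigma,\bar\lambda$ are Lipschitz, by (iii).

A control of the \emph{limit system} is a process $(X,I,\bar\alpha)$ defined as above, with regime set $\bar\cM$ and coefficients $\bar b,\bar\sigma,\bar\lambda$. We lift its laws $\bar\mu_s$ by
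\begin{equation}\label{lift}
\mu_s(dx,i,q):=\nu_q(x,i,m_s)\,\bar\mu_s(dx,i,[q]),
\end{equation}
and define its gain by \eqref{gain}. The resulting value is $\bar V(t,\bar\mu)$.

In both systems a control that never switches exists, for instance by the fixed point argument of Section \ref{s43}. Every control satisfies $\E\sup_s\jp{X_s}^p\le C_p\,\mu(\jp x^p)$ for $p\ge2$, uniformly in $\e$.

\begin{thm}\label{main}
There is an absolute constant $p_0\ge3$ with the following property. Let Assumption \ref{ass} hold and let $M>0$. Then there is $C$ such that, for all $\e\in(0,1]$, $t\in[0,T]$ and $\mu$ with $\mu(\jp x^{p_0})\le M$:

\noindent{\rm(i)} $\;|V^\e(t,\mu)-\bar V(t,\bar\mu)|\le C\sqrt\e$.

\noindent{\rm(ii)} Given a $\sqrt\e$-optimal control of either problem, with flow $\mu^1$, the other problem has a $C\sqrt\e$-optimal control whose flow $\mu^2$ satisfies $\int_t^T\|\mu^1_s-\mu^2_s\|\,ds\le C\sqrt\e$. This control switches only at the times $t+n\e$ and $T$. Its switching probabilities depend only on the time, the state, the mode and the class of the regime.
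\end{thm}

\begin{rem}\label{compare}
In \cite{CLW}, $b$ and $\sigma$ are Lipschitz in $q$, which is the second alternative in (iii), and the comparison theorem there also uses $\cW_1$. The running reward is $\sum_ql(q)\int f(t,q,y,m)\,m(dy)$, where $l$ is the law of the regime. It satisfies (iv) if $|f(t,q,\cdot,m)|_*$ is bounded and $f$ is $C\jp x^2$-Lipschitz in $m$. This regularity, and the positivity and regularity in (v), are additional to \cite{CLW}. There are two further differences.

First, \cite{CLW} prescribes only the marginals $(m,l)$ of $\mu$. Our bound is uniform in $\mu$, so it survives a supremum over their couplings.

Second, the terminal reward of \cite{CLW} has the same product form and involves all of $l_T$. For constant $\tilde Q$ we have $\dot l=\e^{-1}l\tilde Q+O(1)$ under every control. Hence $l_T(q)=\nu_q\,l_T(\cM_{[q]})+O(\e+e^{-c(T-t)/\e})$. For such a reward, with the regularity just described, (i) therefore holds with the averaged terminal reward and the additional error $Ce^{-c(T-t)/\e}$.
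\end{rem}

\section{Averaging up to a stopping time}\label{s3}

In this section there is one mode, one class $E$, and no mean field term. Let $\mathcal G$ be the set of generators on $E$ whose entries are bounded by $L$ and satisfy \eqref{cut}. It is convex and compact, and its elements are irreducible. So the stationary law $\nu(Q)$ is smooth in $Q\in\mathcal G$, with entries at least $2c_0$ for some $c_0>0$. The edges of rate at least $1/(L|E|^2)$ connect $E$. Hence, for any vectors $w_q$,
\begin{equation}\label{gap}
\sum_{p\ne q}Q_{pq}|w_p-w_q|^2\ge c\max_{p,q}|w_p-w_q|^2 .
\end{equation}

Fix $\Lambda\ge1$. Let $b_q(t,x)$ and $\sigma_q(t,x)$ be bounded by $\Lambda$ and $\Lambda$-Lipschitz in $x$. Let $Q(t,x)\in\mathcal G$ have $L$-Lipschitz entries in $x$, and put $Q(t,\cdot):=Q(0,\cdot)$ for $t<0$. Let $\omega$ be a bounded Borel function with
\[
|Q(t',x)-Q(t,x)|\le\omega(t)\qquad\text{for }t-\e\le t'\le t .
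\]
Write $\nu:=\nu(Q(t,x))$, $\cL_q:=b_q\cdot\nabla+\frac12\sigma_q\sigma_q^\top:\nabla^2$, and $\bar\cL:=\sum_q\nu_q\cL_q=\bar b\cdot\nabla+\frac12\bar a:\nabla^2$.

Let $\tau\in(s,T]$ be a stopping time. Up to time $\tau$, suppose that $dX=b_\alpha\,dt+\sigma_\alpha\,dW$ with $X_s=x_0$, and that the jump intensities of $\alpha$ differ from $\e^{-1}Q_{pq}(t,X_t)$ by at most $L$. Put
\[
\Omega:=\e^{-1}\,\E\int_s^\tau\omega(t)^2dt .
\]
In this section and in Appendix \ref{appA}, $C$ and the constants in $O(\cdot)$ have the form $C_0\Lambda^n$. The exponent $n$ is absolute, and $C_0$ depends only on $L$, $T$, $|E|$ and the dimensions.

\subsection{The conditional law of the fast chain}

Let $\eta$ be the probability density proportional to $\jp\xi^{-d-6}$. It satisfies $|\nabla^j\eta|\le C\eta$ for $j\le3$. Let $\xi\sim\eta$ be independent of everything else, and put $Z_t:=X_t+\delta\xi$. Let $\pi(t,z)$ be the conditional law of $\alpha_t$ given $Z_t=z$ and $t<\tau$. We show that $\pi$ is close to $\nu$, whatever $\tau$ is.

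For a nonzero finite measure $\mu$ on $\R^d$ and $\rho:=\eta_\delta*\mu$, define the scaled Fisher information and its derivative by
\[
\cI(\rho):=\int\rho|w|^2,\qquad \cI'(\rho)u:=\int\big(2\delta\,w\cdot\nabla u-|w|^2u\big),\qquad w:=\delta\nabla\log\rho .
\]
We have $|w|\le C$. Hence $0\le\cI(\rho)\le C|\mu|$, and $|\cI'(\rho)(\eta_\delta*\varsigma)|\le C|\varsigma|$ for every signed measure $\varsigma$. Define also $r\ge0$ by
\begin{equation}\label{rdef}
\rho(z)r(z)^2:=\int\frac{|z-x|^2}{\delta^2}\,\eta_\delta(z-x)\,\mu(dx),\qquad\text{so that}\quad\int\rho r^2\le C|\mu| .
\end{equation}
The next lemma is proved in Appendix \ref{appA}.

\begin{lem}\label{fisher}
For fixed $t$ and $q$, the function $A:=\eta_\delta*(\cL_q^*\mu)$ satisfies
$\displaystyle\;\cI'(\rho)A+\frac\e C\int\frac{A^2}\rho\le C|\mu|$.
\end{lem}

\begin{prop}\label{mixing}
$\displaystyle\E\int_s^\tau|\pi-\nu|^2(t,Z_t)\,dt\le C\e(1+\Omega)$.
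\end{prop}

\begin{proof}
\emph{Step 1: the mollified forward equation.} On an extension of the space, continue $(X,\alpha)$ after $\tau$ with coefficients $b_q,\sigma_q,\e^{-1}Q$. For $n\ge1$ let
\[
\mu_q(t,dx):=\E\big[e^{-n(t-\tau)^+};X_t\in dx,\ \alpha_t=q\big]+n^{-1}\mathbb P\big(X'_t\in dx,\ \alpha'_t=q\big),
\]
where $(X',\alpha')$ is a solution with the same coefficients and $\alpha'_s$ uniform on $E$. Then $\rho_q:=\eta_\delta*\mu_q$ is positive. Put $\rho:=\sum_q\rho_q$, and let $r$ be given by \eqref{rdef} for $\sum_q\mu_q$. Until the end of the proof, $\pi$ is the row vector $(\rho_q/\rho)_q$, and
\[
\Omega:=\e^{-1}\iint\rho\,\omega^2\,dz\,dt,\qquad \cX:=\e^{-1}\iint\rho|\pi-\nu|^2\,dz\,dt<\infty .
\]
By dominated convergence as $n\to\infty$, it is enough to prove $\cX\le C(1+\Omega)$ uniformly in $n$. It\^o's formula gives
\begin{equation}\label{fp}
\partial_t\rho_q=A_q+\e^{-1}\sum_pu_{pq}+\eta_\delta*\varsigma_q,\qquad A_q:=\eta_\delta*(\cL_q^*\mu_q),\quad u_{pq}:=\eta_\delta*(Q_{pq}\mu_p).
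\end{equation}
The signed measures $\varsigma_q(t)$ collect the killing and the bounded part of the intensities, so $\int_s^T|\varsigma_q|\,dt\le C$. With $w_p:=\delta\nabla\log\rho_p$, the Lipschitz property of $Q$ gives
\begin{equation}\label{upq}
u_{pq}=Q_{pq}(t,z)\rho_p+O(\delta\rho r),\qquad \delta\nabla u_{pq}=Q_{pq}(t,z)\rho_pw_p+O(\delta\rho r).
\end{equation}

\emph{Step 2: Fisher information.} The rows of $Q$ sum to zero. So the fast jumps contribute $\e^{-1}\sum_{p\ne q}(\cI'(\rho_q)-\cI'(\rho_p))u_{pq}$ to $\frac d{dt}\sum_q\cI(\rho_q)$. By \eqref{upq} this is at most
\[
\e^{-1}\int\sum_{p\ne q}\big(-Q_{pq}\rho_p|w_p-w_q|^2+C\delta\rho r|w_p-w_q|\big)\,dz .
\]
Where $|\pi-\nu|\le c_0$, we have $\rho_p\ge c_0\rho$ for all $p$. There \eqref{gap} and Young's inequality bound the integrand by $C\delta^2\rho r^2$. Elsewhere it is at most $C\delta\rho r|\pi-\nu|$. By \eqref{rdef} and Cauchy--Schwarz, the time integral of this contribution is at most $C(1+\sqrt\cX)$. Since $0\le\cI(\rho_q)\le C$ and $\rho_q\le\rho$, equation \eqref{fp} and Lemma \ref{fisher} yield
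\begin{equation}\label{Abound}
\e\sum_q\iint A_q^2/\rho\le C(1+\sqrt\cX).
\end{equation}

\emph{Step 3: relaxation.} Let $Q^\sharp(t,z):=\e^{-1}\int_{t-\e}^tQ(t',z)\,dt'\in\mathcal G$ and $\nu^\sharp:=\nu(Q^\sharp)$. Then $|Q^\sharp-Q|+\e|\partial_tQ^\sharp|+|\nu^\sharp-\nu|\le C\omega$. By \eqref{fp} and \eqref{upq},
\[
\partial_t(\rho\pi)=\e^{-1}\rho\,\pi Q^\sharp+\Psi+\eta_\delta*\varsigma,\qquad|\Psi|\le|A|+C\e^{-1}\rho(\delta r+\omega).
\]
Define $\Phi(Q,\pi):=\int_0^\infty|(\pi-\nu(Q))e^{tQ}|^2dt$. This is a quadratic form in $\pi-\nu(Q)$. Its matrix solves a Lyapunov equation on the zero-sum vectors, so it is smooth in $Q$. Therefore
\[
\Phi+|\partial_\pi\Phi|+|\partial_Q\Phi|\le C|\pi-\nu(Q)|,\qquad\partial_\pi\Phi\cdot(\pi Q)=-|\pi-\nu(Q)|^2 .
\]
The chain rule now gives
\[
\partial_t\big[\rho\,\Phi(Q^\sharp,\pi)\big]\le-\e^{-1}\rho|\pi-\nu^\sharp|^2+C|\pi-\nu^\sharp|\big(|\Psi|+\e^{-1}\rho\,\omega\big)+C|\eta_\delta*\varsigma| .
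\]
Integrate in $(t,z)$ and use Young's inequality, \eqref{rdef} and \eqref{Abound}. We get
\[
\cX\le C\Big(1+\Omega+\e\iint|\Psi|^2/\rho\Big)\le C(1+\Omega+\sqrt\cX),
\]
and hence $\cX\le C(1+\Omega)$.
\end{proof}

\subsection{An approximate Dynkin formula}

Let $B_j$ be the closed ball of radius $j$ around $x_0$, and let $\T$ be a finite set of times. Consider functions $v$ and $f_q$ on $[s,T]\times B_3$, and a function $\ell(t)\ge1$, such that
\begin{equation}\label{vb}
|v|+|\nabla v|\le\Lambda,\qquad|f_q|+|\nabla f_q|\le\Lambda\ell(t),\qquad\int_s^T\ell^2dt\le\Lambda .
\end{equation}
Assume that $v$ is c\`adl\`ag in $t$, with $\kappa_t:=v(t-,\cdot)-v(t,\cdot)\ge0$ for $t\in\T$. Assume also that off $\T$ it is continuous, belongs to $W^{1,2}_{2,\rm loc}$, and solves
\begin{equation}\label{pde}
\partial_tv+\bar\cL v+\tfrac\e2\Delta v+\bar f=0,\qquad\bar f:=\sum_q\nu_qf_q .
\end{equation}

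\begin{prop}\label{dynkin}
Suppose that $X_t\in B_1$ for $t\le\tau$, and put
\[
\Theta:=\E\Big[v(\tau-,X_\tau)-v(s,x_0)+\int_s^\tau f_{\alpha_t}(t,X_t)\,dt\Big].
\]
{\rm(i)} We have $\Theta\le C\delta(1+\Omega)$.

\noindent{\rm(ii)} There is $R$, depending only on $d$, with the following property. If almost surely $\kappa_t$ vanishes within distance $R\delta$ of $X_t$ for all $t\in\T\cap(s,\tau)$, then $\Theta\ge-C\delta(1+\Omega)$.
\end{prop}

The difficulty in (ii) is that $\eta$ has unbounded support, so $Z$ sees the jumps $\kappa_t$ even when $X$ stays away from them. We use a kernel with negative tails to give those jumps the favourable sign.

\begin{proof}
Take a smooth $\chi$ with $\mathbf 1_{B_2}\le\chi\le1$, supported in the interior of $B_3$. Replace $v$ by $\chi v$, and $f_q$ by
\[
\chi f_q-v(\bar\cL+\tfrac\e2\Delta)\chi-(\bar a+\e\,{\rm Id})\nabla\chi\cdot\nabla v .
\]
Nothing changes on $B_2$, the conditions on $\kappa_t$ are preserved, and \eqref{pde} now holds on $\R^d$. Moreover $|\nabla v|\le C$, $|f_q|\le C\ell$, and
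\begin{equation}\label{flip}
|f_q(y)-f_q(x)|+|\bar f(y)-\bar f(x)|\le C\ell|y-x|\qquad\text{for }x\in B_1,\ y\in\R^d .
\end{equation}
Here and below we omit $t$ when it is fixed.

\emph{Step 1: test functions.} Fix a smooth even $\theta$ with $\int\theta=1$ and $\theta=-2\eta$ outside the unit ball. If a bounded function $u$ equals $c\eta$ outside a ball, then $(\eta*u)(z)/\eta(z)\to c+\int u$ as $|z|\to\infty$. To see this, split $\int\eta(z-y)u(y)\,dy$ according to whether $|y|\le|z-y|$, and apply dominated convergence to each part. For $u=\theta+\eta/4$ the limit is $-\frac74+\frac54<0$. So we can fix $R$ such that
\begin{equation}\label{tail}
\eta*(\theta+\eta/4)\le0\quad\text{outside the ball of radius }R .
\end{equation}

Let $\beta$ be the probability density proportional to $\eta(\xi)/\jp\xi$. Let ${\rm Cov}_z$ denote covariance under $\beta_\delta(y-z)\,dy$, and set
\[
U(z):=\delta^{-1}{\rm Cov}_z(v,v),\qquad k_z(y):=\delta^{-1}\beta_\delta(y-z)\big(v(y)-\beta_\delta*v(z)\big).
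\]
Each of the functions $k=k_z$, $k=\eta_\delta(\cdot-z)$ and $k=\theta_\delta(\cdot-z)$ satisfies
\begin{equation}\label{weight}
|k|+\delta|\nabla k|\le C\eta_\delta(\cdot-z).
\end{equation}
At $t\in\T$ we have $U(t-)-U(t)=\delta^{-1}{\rm Cov}_z(v(t-)+v(t),\kappa_t)$. By \eqref{weight} its modulus is at most $C\eta_\delta*\kappa_t$. Choose $\gamma=1/C$ so that $\gamma|U(t-)-U(t)|\le\frac14\eta_\delta*\kappa_t$, and define
\[
\psi_-:=\eta_\delta*v-\gamma U,\qquad\psi_+:=\theta_\delta*v+\gamma U .
\]
Their jumps satisfy
\begin{equation}\label{jumps}
\psi_-(t)-\psi_-(t-)\le0,\qquad\psi_+(t)-\psi_+(t-)\ge-(\theta+\eta/4)_\delta*\kappa_t .
\end{equation}

\emph{Step 2: derivative bounds.} Write $\bar a=\sum_ee\otimes e$, where $e$ runs over the columns of the matrices $\sqrt{\nu_q}\,\sigma_q$. These fields are bounded and Lipschitz. For fixed $z$ put
\[
\Upsilon(y):=\nabla v(y)-\beta_\delta*\nabla v(z),\qquad\cD(z)^2:=\delta^{-2}\sum_e\int\beta_\delta(y-z)\,|e(z)\cdot\Upsilon(y)|^2dy .
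\]
Since $\beta$ has a finite fourth moment, Cauchy--Schwarz gives
\begin{equation}\label{cs}
\int\jp{(y-z)/\delta}\,\eta_\delta(y-z)\,|e(z)\cdot\Upsilon(y)|\,dy\le C\delta\,\cD(z).
\end{equation}
For a constant vector $u$ we have $u\cdot\nabla U=2\delta^{-1}{\rm Cov}_z(v,u\cdot\nabla v)$, and
\begin{align*}
\nabla^2U(z)\,u&=2\delta^{-1}\int\nabla_z[\beta_\delta(y-z)]\,\big(v(y)-\beta_\delta*v(z)\big)\,u\cdot\Upsilon(y)\,dy,\\
\nabla^2(\theta_\delta*v)(z)\,u&=\int\nabla_z[\theta_\delta(y-z)]\;u\cdot\Upsilon(y)\,dy .
\end{align*}
The last formula also holds with $\eta$ in place of $\theta$. Using \eqref{cs} and $\nu_q\ge2c_0$, we obtain, for $\psi=\psi_\pm$,
\begin{equation}\label{der}
|\psi-v|\le C\delta,\qquad|\nabla\psi|\le C,\qquad|\nabla^2\psi|\le C/\delta,\qquad|\nabla^2\psi\,\sigma_q|\le C\cD .
\end{equation}

\emph{Step 3: the commutator.} Let $z=x+\delta\xi$ with $x\in B_1$. Let $\mathcal A_z:=\partial_t+\bar b(z)\cdot\nabla+\frac12\bar a(z):\nabla^2$ be the operator frozen at $z$. We claim that every $k$ satisfying \eqref{weight} obeys
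\begin{equation}\label{comm}
\Big|\int k(y)\big(\mathcal A_zv(y)+\bar f(x)\big)\,dy\Big|\le C\delta\big(\ell\jp\xi+\cD(z)\big).
\end{equation}
With $\tilde e(y):=e(y)-e(z)$, equation \eqref{pde} gives
\begin{align*}
\mathcal A_zv(y)+\bar f(x)={}&(\bar b(z)-\bar b(y))\cdot\nabla v+\bar f(x)-\bar f(y)\\
&-\tfrac12\Big(\e\,{\rm Id}+\sum_e\tilde e\otimes\tilde e\Big):\nabla^2v-\sum_e\tilde e\cdot\nabla\big(e(z)\cdot\Upsilon\big).
\end{align*}
By \eqref{flip}, the first line contributes $O(\delta\ell\jp\xi)$. In the second line integrate by parts once, and put $\zeta:=(y-z)/\delta$. The divergence of $k(\e\,{\rm Id}+\sum\tilde e\otimes\tilde e)$ is $O(\delta\jp\zeta^2\eta_\delta(y-z))$, which contributes $O(\delta)$. The divergence of $k\tilde e$ is $O(\jp\zeta\eta_\delta(y-z))$, which contributes $O(\delta\cD)$ by \eqref{cs}. This proves \eqref{comm}.

The operator $\mathcal A_z$ commutes with convolution, and $\mathcal A_z(v^2)=2v\mathcal A_zv+\bar a(z)\nabla v\cdot\nabla v$. Hence
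\[
(\partial_t+\bar\cL)U(z)=2\int k_z\,\mathcal A_zv\,dy+\delta\,\cD(z)^2 .
\]
Since $\int k_z=0$ and $\int\theta=\int\eta=1$, \eqref{comm} gives
\begin{equation}\label{drift}
\pm\big[(\partial_t+\bar\cL)\psi_\pm(z)+\bar f(x)\big]\ge\gamma\delta\,\cD(z)^2-C\delta\big(\ell\jp\xi+\cD(z)\big).
\end{equation}

\emph{Step 4: It\^o's formula.} The function $\psi=\psi_\pm$ is smooth in $z$, and absolutely continuous in $t$ off $\T$. By \eqref{flip} and \eqref{der}, the drift of $\psi(t,Z_t)+\int_s^tf_\alpha(X)\,dt'$ is
\[
\big[(\partial_t+\bar\cL)\psi(Z)+\bar f(X)\big]+\sum_q\big(\mathbf 1_{\alpha=q}-\nu_q(Z)\big)(\cL_q\psi+f_q)(Z)+O\big(\delta\ell\jp\xi^2+\delta|\xi|\cD(Z)\big).
\]
In its expectation on $\{t<\tau\}$ we may replace $\mathbf 1_{\alpha=q}$ by $\pi_q(t,Z_t)$. Also $|\cL_q\psi+f_q|\le C(\ell+\cD)$, by \eqref{der}. By \eqref{drift} and Young's inequality, the expected drift over $[s,\tau]$, multiplied by $\pm1$, is therefore at least
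\begin{multline*}
\E\int_s^\tau\Big(\gamma\delta\cD^2-C\delta\ell\jp\xi^2-C\delta\jp\xi\cD-C|\pi-\nu|(\ell+\cD)\Big)dt\\
\ge-C\,\E\int_s^\tau\big(\delta\ell^2\jp\xi^2+\delta^{-1}|\pi-\nu|^2\big)dt\ge-C\delta(1+\Omega).
\end{multline*}
The last inequality is Proposition \ref{mixing}.

It remains to consider the jumps at $t\in\T\cap(s,\tau)$. Those of $\psi_-$ are nonpositive. By \eqref{jumps}, the jump of $\psi_+(t,Z_t)$, averaged over $\xi$, is at least $-\big[(\eta*(\theta+\eta/4))_\delta*\kappa_t\big](X_t)$. Under the hypothesis of (ii) this is nonnegative, by \eqref{tail}. Finally $|\psi(t,Z_t)-v(t,X_t)|\le C\delta\jp\xi$, and likewise for left limits. So $\psi_-$ gives (i) and $\psi_+$ gives (ii).
\end{proof}

\section{Convergence rate}\label{s4}

We return to Assumption \ref{ass}. The constants depend on the horizon only through an upper bound, so we take the initial time to be $0$. Fix $\mu$ as in Theorem \ref{main}. Only finitely many absolute powers of $\jp x$ occur below, and $p_0$ is chosen larger than all of them. Put $\T:=\{0,\e,2\e,\dots\}\cap[0,T)\cup\{T\}$.

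We compare both systems with one auxiliary problem, in which the flow is frozen and the reward is linear. A fixed point argument then restores the mean field terms.

\subsection{The frozen problem}

Fix $K_0\ge1$. A \emph{test reward} $\phi$ consists of Borel functions $\phi^0(x,i,k)$, $\phi^1_t(x,i,q)$ and $\phi^2_t(x,i)$ such that $|\phi^0|_*\le K_0$, $|\phi^1_t|_*\le K_0$, and $\ell(t):=K_0+|\phi^2_t|_*$ is bounded. For a flow $\mu_\cdot$ put
\[
\phi(\mu_\cdot):=\int_0^T\mu_t(\phi^1_t+\phi^2_t)\,dt+\bar\mu_T(\phi^0).
\]

Let $\mm=(m_t)$ be a flow on $\bS$ with bounded first moments. In the \emph{frozen problem},
\[
dX=\bar b(t,X,I,\bar\alpha,m_t)\,dt+\bar\sigma(t,X,I,\bar\alpha,m_t)\,dW+\delta\,dW',
\]
where $W'$ is an additional Brownian motion, and $\bar\alpha$ has rates $\bar\lambda(X,I,m_t)$. Switching costs $g$ and is allowed only on $\T$. The running reward is $\bar\phi_t:=\sum_{q\in\cM_k}\nu_q(x,i,m_t)\phi^1_t+\phi^2_t$, and the terminal reward is $\phi^0$.

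The value $v=v^{\phi,\mm}$ is given by backward induction. We have $v(T)=\phi^0$ and
\begin{equation}\label{max}
v(t-,x,i,k)=\max_j\big(v(t,x,j,k)-g_{ij}(t,x)\big),\qquad t\in\T,
\end{equation}
and $v$ is given by the Feynman--Kac formula between grid times. The following lemma is proved in Appendix \ref{appB}.

\begin{lem}\label{stab}
We have $|v(s,x,i,k)|\le C\jp x^2(K_0+\int_s^T\ell)$. For two flows $\mm,\mm'$ and two points $x,x'$, let $D_t:=|x-x'|+\big(\int_s^t\cW_1(m_u,m'_u)^2du\big)^{1/2}$. Then
\[
|v^{\phi,\mm}(s,x,i,k)-v^{\phi,\mm'}(s,x',i,k)|\le C(\jp x+\jp{x'})^3\Big(K_0D_T+\int_s^T\ell(t)D_t\,dt\Big).
\]
The same bounds hold at $s-$. The constant $C$ depends on the moment bound of the flows, but not on $\e$, $K_0$ or $\phi$.
\end{lem}

In the rest of this subsection and in the next one, constants may also depend on $K_0$ and on a bound for $\int_0^T\ell^2$. We record three consequences of the lemma.

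\emph{The equation.} We use the following standard consequence of interior Sobolev estimates and the It\^o--Krylov formula \cite{Kr80,Kr08}. Suppose that an operator is locally uniformly elliptic, with locally bounded coefficients that are measurable in $t$ and locally Lipschitz in $x$, uniformly in $t$. Then a continuous Feynman--Kac function with locally bounded source lies in $W^{1,2}_{2,\rm loc}$ and solves its equation almost everywhere. Thus, off $\T$, each $v(\cdot,\cdot,i,k)$ solves \eqref{pde} with $E=\cM_k$ and
\begin{equation}\label{fq}
f_q:=\phi^1_t(x,i,q)+\phi^2_t(x,i)+\sum_{q'}\hat\lambda_{qq'}(x,i,m_t)\big(v(t,x,i,[q'])-v(t,x,i,k)\big).
\end{equation}
No quantitative ellipticity is used.

\emph{The obstacle inequality.} For all $t\in[0,T]$,
\begin{equation}\label{obst}
v(t,x,j,k)-g_{ij}(t,x)\le v(t-,x,i,k)+C\delta\jp x^4 .
\end{equation}
On $\T$ this follows from \eqref{max}. Otherwise let $t'$ be the next grid time. The Feynman--Kac formula, Lemma \ref{stab} and $\int_t^{t'}\ell\le C\delta$ give $|v(t,\cdot)-v(t'-,\cdot)|\le C\delta\jp x^4$. By \eqref{max} and the triangle inequality, $v(t'-,x,j,k)-g_{ij}(t',x)\le v(t'-,x,i,k)$. The time regularity of $g$ now gives \eqref{obst}.

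\emph{A continuous feedback.} For $t\in\T$ and $j\ne i$ let
\[
\Gamma_j(x):=v(t-,x,i,k)-v(t,x,j,k)+g_{ij}(t,x)\ge0 .
\]
Fix $C_2$, depending only on the bounds above, such that $|\Gamma_j(y)-\Gamma_j(x)|\le C_2\delta\jp x^3$ whenever $|y-x|\le R\delta$. The \emph{feedback of $v$} switches only on $\T$, from $i$ to $j$ with probability
\[
\frac{u_j}{\max(1,\sum_{l\ne i}u_l)},\qquad u_j:=\Big(2-\frac{\Gamma_j(x)}{C_2\delta\jp x^3}\Big)^+ .
\]
If it switches to $j$, then $\Gamma_j(x)\le2C_2\delta\jp x^3$. If it stays with positive probability, then $\Gamma_j(x)>C_2\delta\jp x^3$ for all $j\ne i$. In that case every $\Gamma_j$ is positive near $x$, and \eqref{max} gives
\begin{equation}\label{stay}
v(t-,y,i,k)=v(t,y,i,k)\qquad\text{for }|y-x|\le R\delta .
\end{equation}

\subsection{Verification}

\begin{prop}\label{verif}
Take a control of either system, starting from $\mu$ or $\bar\mu$, with flow $\mu_\cdot$, marginal flow $\mm$ and cost $G<\infty$. Let $v:=v^{\phi,\mm}$. Then
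\[
\phi(\mu_\cdot)-G\le\bar\mu(v(0-))+C\delta(1+G).
\]
If the control follows the feedback of $v$, then also $\phi(\mu_\cdot)-G\ge\bar\mu(v(0-))-C\delta(1+G)$.
\end{prop}

\begin{proof}
We treat the original system. The same proof applies to the limit system, whose classes are singletons, with $\bar\phi_t$ in place of $\phi^1_t+\phi^2_t$. We work on the canonical space, so that regular conditional laws exist.

\emph{Step 1: stages.} Let $N_t$ be the number of switches in $(0,t]$, with $N_t=0$ for $t\le0$. Then $\E N_T\le LG$. For $0\le t'\le t\le t'+\e$ we have $\cW_1(m_{t'},m_t)\le C\delta+1\wedge\E(N_t-N_{t-\e})$. So for $Q(t,x)=\tilde Q(x,i,m_t)$ we may take $\omega(t)$ to be a constant multiple of this bound, and
\begin{equation}\label{om}
\int_0^T\omega^2dt\le C\e(1+G).
\end{equation}

Put $\tau_0:=0$. Let $\tau_{n+1}$ be the first time after $\tau_n$ at which $(I,[\alpha])$ changes, or $|X-X_{\tau_n}|=1$, or $T$ is reached. Sums over $n$ run over the finitely many indices with $\tau_n<T$. Define
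\[
Y_n:=v(\tau_n,X_{\tau_n},I_{\tau_n},[\alpha_{\tau_n}])+\int_0^{\tau_n}(\phi^1_t+\phi^2_t)(X_t,I_t,\alpha_t)\,dt-\sum_{0\le t\le\tau_n}g_{I_{t-}I_t}(t,X_t).
\]
The final value of $Y$ has mean $\phi(\mu_\cdot)-G$. By \eqref{max}, $\E Y_0\le\bar\mu(v(0-))$. Under the feedback also $\E Y_0\ge\bar\mu(v(0-))-C\delta$.

Let $(i,k)$ and $(i',k')$ be the values of $(I,[\alpha])$ at $\tau_n$ and at $\tau:=\tau_{n+1}$. Then $\Delta Y_n:=Y_{n+1}-Y_n$ is the sum of
\begin{gather*}
v(\tau-,X_\tau,i,k)-v(\tau_n,X_{\tau_n},i,k)+\int_{\tau_n}^\tau(\phi^1_t+\phi^2_t)\,dt,\\
v(\tau-,X_\tau,i,k')-v(\tau-,X_\tau,i,k),\\
v(\tau,X_\tau,i',k')-g_{ii'}(\tau,X_\tau)-v(\tau-,X_\tau,i,k').
\end{gather*}
The compensator of the second term is the time integral of the sum in \eqref{fq}. So, given $\mathcal F_{\tau_n}$, the first two terms together have the mean $\Theta$ of Proposition \ref{dynkin}. To apply that proposition, take $x_0=X_{\tau_n}$, ignore a jump out of $\cM_k$ at time $\tau$, and compose $b,\sigma$ with the projection onto $B_3$. Lemma \ref{stab} gives \eqref{vb} with $\Lambda=C\jp{x_0}^3$. Under the feedback, \eqref{stay} gives the hypothesis of part (ii). The third term is at most $C\delta\jp{x_0}^4$ by \eqref{obst}. Under the feedback it is at least $-C\delta\jp{x_0}^3$.

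Hence there is an absolute $n_0$ such that, with $P_n:=C\sup_{t\le\tau_n}\jp{X_t}^{n_0}$,
\begin{equation}\label{stage}
\E[\Delta Y_n\mid\mathcal F_{\tau_n}]\le P_n\,\E\Big[\delta+\delta^{-1}\int_{\tau_n}^{\tau_{n+1}}\omega^2dt\Bigm|\mathcal F_{\tau_n}\Big]\quad\text{on }\{\tau_n<T\}.
\end{equation}
Under the feedback the same bound holds for $-\Delta Y_n$.

\emph{Step 2: summation.} Let $\mathcal S$ be the set of stages that end with a switch, and let $P_*:=\sup_nP_n$. The number of other stages is at most one, plus the number of changes of class, plus $\sum_n|X_{\tau_{n+1}}-X_{\tau_n}|^2$. This is bounded in $L^2$, because $\hat Q$ is bounded and by Burkholder's inequality. With \eqref{om} we get
\begin{equation}\label{easy}
\E\Big[\delta\sum_{n\notin\mathcal S}P_n+\delta^{-1}P_*\int_0^T\omega^2dt\Big]\le C\delta(1+G).
\end{equation}

The errors of the stages in $\mathcal S$ are paid for by a small part of the switching costs. Let $w_n:=\min(1,2L\delta P_n)$, which is adapted and nondecreasing. Summation by parts, $|v|\le C\jp x^2$ and $g_{ij}\ge1/L$ give
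\begin{equation}\label{abel}
\sum_nw_n\Delta Y_n\le C\delta P_*\sup_t\jp{X_t}^2-L^{-1}\sum_{n\in\mathcal S}w_n .
\end{equation}
Write $\Delta Y_n=(1-w_n)\Delta Y_n+w_n\Delta Y_n$, and use \eqref{stage}--\eqref{abel}. We obtain
\[
\E\sum_n\Delta Y_n\le C\delta(1+G)+\E\sum_{n\in\mathcal S}\big[(1-w_n)\delta P_n-w_n/L\big]\le C\delta(1+G),
\]
since each bracket is nonpositive. Strictly, we first sum over $n\le n_1$ and then let $n_1\to\infty$. This is allowed because $\sup_n|Y_n|$ is integrable.

Under the feedback write instead $\Delta Y_n=(1+w_n)\Delta Y_n-w_n\Delta Y_n$. In the same way,
\[
\E\sum_n\Delta Y_n\ge-C\delta(1+G)-\E\sum_{n\in\mathcal S}\big[2\delta P_n-w_n/L\big].
\]
The bracket vanishes unless $2L\delta P_n>1$, so it is at most $C(\delta P_*)^3$. Since $|\mathcal S|\le|\T|\le C\delta^{-2}$, the last expectation is at most $C\delta$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{s43}

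The values are bounded, so we may assume that $\e$ is small. Take a $\delta$-optimal control of one system, with flow $\mu^1$, cost $G^1$ and gain $J^1$. Comparison with a control that never switches gives $G^1\le C$. We construct a control of the other system. Flows of the limit system are always lifted by \eqref{lift}, and this lift is continuous.

\emph{Step 1: a compact set of flows.} Let $\mathcal C$ be the set of flows $\mu'$ on the state space of the second system such that
\[
\mu'_t(\jp x^3)\le C_1e^{C_1t},\qquad\cW_1(\mu'_s,\mu'_t)\le C_\e(t-s)^{1/2}\quad\text{if }s<t\text{ and }(s,t]\cap\T=\emptyset .
\]
It is convex, and it is compact under $\sup_t\cW_1$ by the Arzel\`a--Ascoli theorem.

Run the second system from its initial law with the mean field argument frozen at $\mm'$, for some $\mu'\in\mathcal C$, and with switches only on $\T$. Then $\frac d{dt}\E\jp{X_t}^3\le C(\E\jp{X_t}^3+m'_t(\jp x^3))$. So the resulting flow lies in $\mathcal C$, provided that we fix first $C_1$, independently of $\e$, and then $C_\e$ large enough.

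Let $K_0\ge1$ be at least twice the Lipschitz constant of $F$ and $H$ on a set of bounded second moments containing the laws in $\mathcal C$ and in $\mu^1$. For $K\ge1$ and $\mu'\in\mathcal C$ put
\begin{align*}
d_1(\mu')&:=K_0\Big(\int_0^T\|\mu^1_t-\mu'_t\|\,dt+\|\bar\mu^1_T-\bar\mu'_T\|\Big),\\
d_2(\mu')&:=K\Big(\int_0^Te^{2K(T-t)}\|m^1_t-m'_t\|^2dt\Big)^{1/2}.
\end{align*}
Let $\mathcal T$ be the convex set of test rewards with $\int_0^Te^{-2K(T-t)}|\phi^2_t|_*^2\,dt\le K^2$.

Let $\phi\in\mathcal T$ and $D_t^2:=\int_0^t\|m^1_u-m'_u\|^2du$. Then $D_T\le d_2/K$. By Cauchy--Schwarz and Fubini, $\int_0^T|\phi^2_t|_*D_t\,dt\le d_2/\sqrt{2K}$. The constant in Lemma \ref{stab} does not depend on $K$. So we can fix $K$, independently of $\e$, such that
\begin{equation}\label{absorb}
\bar\mu\big(v^{\phi,\mm^1}(0-)-v^{\phi,\mm'}(0-)\big)\le d_2(\mu')\qquad\text{for all }\phi\in\mathcal T,\ \mu'\in\mathcal C .
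\end{equation}
Now $\int\ell^2$ is bounded on $\mathcal T$, so $C_2$ and the constant in Proposition \ref{verif} are uniform over $\mathcal T$.

\emph{Step 2: a reward that measures the discrepancy.} By duality,
\[
d_1(\mu')+d_2(\mu')=\sup_{\phi\in\mathcal T}\big(\phi(\mu^1)-\phi(\mu')\big).
\]
Measurability in $t$ causes no difficulty, since the supremum defining $\|\cdot\|$ can be taken over a countable family. The functions $d_1$, $d_2$ and $\phi(\cdot)$ are continuous on the compact set $\mathcal C$. Hence there are finitely many $\phi_{(j)}\in\mathcal T$ such that the continuous functions
\[
c_j(\mu'):=\big(\phi_{(j)}(\mu^1)-\phi_{(j)}(\mu')-d_1(\mu')-d_2(\mu')+\delta\big)^+
\]
have a positive sum on $\mathcal C$. The reward $\phi=\phi[\mu']:=\sum_jc_j(\mu')\phi_{(j)}/\sum_jc_j(\mu')$ belongs to $\mathcal T$, depends continuously on $\mu'$, and satisfies
\begin{equation}\label{sep}
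d_1(\mu')+d_2(\mu')-\delta\le\phi(\mu^1)-\phi(\mu').
\end{equation}

\emph{Step 3: the fixed point.} Map $\mu'\in\mathcal C$ to the flow of the second system, with the mean field argument frozen at $\mm'$, under the feedback of $v^{\phi[\mu'],\mm'}$. By Step 1 this maps $\mathcal C$ into itself.

The map is continuous. Indeed, along a convergent sequence in $\mathcal C$ the functions $v$ converge locally uniformly, by Lemma \ref{stab} and the convergence of $\phi[\mu']$. So do the switching probabilities, which are continuous in $x$. Between grid times, and for fixed $\e$, the transition law is weakly continuous in the starting point and in $\mm'$. This follows by coupling two solutions until their regimes first differ, as in Appendix \ref{appB}. Induction over $\T$ gives weak convergence at every time, and compactness gives convergence in $\mathcal C$.

By Schauder's theorem there is a fixed point $\mu^2$. It is the flow of a genuine control of the second system. This control follows the feedback of $v^{\phi,\mm^2}$, where $\phi:=\phi[\mu^2]$. Let $G^2<\infty$ be its cost and $J^2$ its gain.

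\emph{Step 4: conclusion.} Apply the upper bound of Proposition \ref{verif} to the first control and the lower bound to the second. With \eqref{sep} and \eqref{absorb}, evaluated at $\mu^2$, we get
\[
d_1+d_2-\delta\le\phi(\mu^1)-\phi(\mu^2)\le d_2+G^1-G^2+C\delta(1+G^2).
\]
For small $\delta$ this gives first $G^2\le C$, and then $d_1+G^2-G^1\le C\delta$. By the choice of $K_0$,
\begin{equation}\label{last}
J^1-J^2\le\tfrac12d_1+G^2-G^1\le C\delta-\tfrac12d_1 .
\end{equation}
So the value of the first system exceeds that of the second by at most $C\delta$. Either system can play the first role, which proves (i). By (i), $J^2\le J^1+C\delta$. Then \eqref{last} shows that $d_1\le C\delta$ and that the second control is $C\delta$-optimal. This proves (ii).\qed

\subsection{Examples}

Let $d=1$, $\cN=\{0,1\}$, and let $\cM=\{-1,1\}$ be a single class. Take $\tilde\lambda_{1,-1}=\tilde\lambda_{-1,1}=1$, $\hat Q=0$, $b=q$ and $\sigma=0$. Start at time $0$ from $X_0=0$ and $I_{0-}=0$, with $\alpha_0$ uniform. In the limit system $X\equiv0$.

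\begin{prop}\label{sharp}
Let $F=0$ and $g_{01}=g_{10}=1$. For each of the following terminal rewards, Assumption \ref{ass} holds and, as $\e\to0$,
\[
\frac{V^\e-\bar V}{\sqrt\e}\longrightarrow
\begin{cases}
\sqrt{T/(2\pi)}&\text{if }H(\bar\mu)=\int i(1+x)\,d\bar\mu,\\
-\sqrt{2T/\pi}&\text{if }H(\bar\mu)=-\int|x|\,d\bar\mu .
\end{cases}
\]
\end{prop}

\begin{proof}
In the first case the pathwise gain is at most $X_T^+$. This is attained by switching at time $T$ exactly when $X_T>0$. So $V^\e=\E X_T^+$. In the second case switching is useless and $V^\e=-\E|X_T|$. In both cases $\bar V=0$.

We have $\E\alpha_s\alpha_t=e^{-2|t-s|/\e}$, so $\E X_T^2/\e\to T$. By the central limit theorem for finite Markov chains, $X_T/\sqrt\e$ converges in law to $N(0,T)$. The claim follows by uniform integrability.
\end{proof}

The same dynamics show that two of our restrictions cannot simply be dropped. Suppose that $g=0$, $H=0$ and $F(\mu)=\int iq\,d\mu$. Then the controller follows the fast chain, so $V^\e=T/2$, whereas $\bar V=0$. Suppose instead that $g_{01}=g_{10}=1$, $F=0$, and the terminal reward is $2\int iq\,d\mu_T$, which sees the fast regime jointly with the mode. Then $V^\e=\E(2\alpha_T-1)^+=1/2$, whereas the averaged reward gives the value $0$.

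\section{Concluding remarks}\label{s5}

Under Assumption \ref{ass}, and for initial laws with enough moments, the two-time-scale reduction changes the value of the mean field switching problem by $O(\sqrt\e)$. No better order holds in this class.

We have not optimized the moment order $p_0$, or the dependence of the constant on the smallest switching cost. The feedback in Theorem \ref{main}(ii) comes from Schauder's theorem and is not explicit. The proof does not cover coefficients that are Lipschitz only under $\cW_2$, or interaction through the conditional law given a common regime.

\appendix

\section{Proof of Lemma \ref{fisher}}\label{appA}

Let $e$ be a vector field bounded by $\Lambda$ and $\Lambda$-Lipschitz. Put $\rho_h(z):=\int\eta_\delta(z-x-he(x))\,\mu(dx)$. Its first two derivatives at $h=0$ are
\[
\dot\rho=-\int e(x)\cdot\nabla\eta_\delta(z-x)\,\mu(dx),\qquad\ddot\rho=\int e(x)\otimes e(x):\nabla^2\eta_\delta(z-x)\,\mu(dx).
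\]
The function $A$ is $\dot\rho$ for $e=b_q$, plus half the sum of $\ddot\rho$ over the columns $e$ of $\sigma_q$. Put $u:=\dot\rho/\rho$. Since $|u|\le C/\delta$, we have $\e\int\dot\rho^2/\rho\le C|\mu|$. It is therefore enough to prove
\begin{equation}\label{goal}
|\cI'(\rho)\dot\rho|\le C|\mu|,\qquad\cI'(\rho)\ddot\rho+\frac\e C\int\frac{\ddot\rho^2}\rho\le C|\mu| .
\end{equation}
All differentiations and integrations by parts below are justified by $|\nabla^j\eta|\le C\eta$.

\emph{Step 1.} We write $\cI(\rho_h)$ in terms of relative displacements. The substitution $z=x+he(x)+\delta\xi$ gives
\[
\cI(\rho_h)=\iint\left|\frac{\int\nabla\eta(\xi'+hy)\,\mu(dx')}{\int\eta(\xi'+hy)\,\mu(dx')}\right|^2\eta(\xi)\,d\xi\,\mu(dx),\qquad\xi':=\xi+\frac{x-x'}\delta,\quad y:=\frac{e(x)-e(x')}\delta .
\]
Here $|y|\le\Lambda(|\xi|+|\xi'|)$. At $h=0$, the first two derivatives of the squared quotient are bounded by $C$ times the mean of $1+|y|^2$ under the probability proportional to $\eta(\xi')\mu(dx')$. That mean is at most $C(1+|\xi|^2+r(x+\delta\xi)^2)$. By \eqref{rdef}, the first two derivatives of $\cI(\rho_h)$ at $0$ are bounded by $C|\mu|$.

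Computed directly from $\cI(\rho)=\e\int|\nabla\rho|^2/\rho$, these derivatives are $\cI'(\rho)\dot\rho$ and $\cI'(\rho)\ddot\rho+2\e\int\rho|\nabla u|^2$. This proves the first part of \eqref{goal}, and also
\begin{equation}\label{diss}
\cI'(\rho)\ddot\rho+2\e\int\rho|\nabla u|^2\le C|\mu| .
\end{equation}

\emph{Step 2.} Replacing one factor $e(x)$ by $e(z)$ gives
\[
\ddot\rho=-e(z)\cdot\nabla\dot\rho+O(\rho r/\delta),\qquad\dot\rho=-e(z)\cdot\nabla\rho+O(\rho r).
\]
Since $\dot\rho=\rho u$ and $|u|\le C/\delta$, it follows that $\ddot\rho/\rho=-e\cdot\nabla u+u^2+O(r/\delta)$. Next, $\dot\rho=-{\rm div}(\eta_\delta*(e\mu))$, so
\[
\int\rho u^4=\int\dot\rho\,u^3=3\int u^2\,\nabla u\cdot\eta_\delta*(e\mu)\le3\Lambda\int\rho u^2|\nabla u| .
\]
By Cauchy--Schwarz, $\int\rho u^4\le9\Lambda^2\int\rho|\nabla u|^2$. Therefore
\[
\e\int\ddot\rho^2/\rho\le C\e\int\rho|\nabla u|^2+C|\mu| .
\]
Together with \eqref{diss}, this proves \eqref{goal}.\qed

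\section{Proof of Lemma \ref{stab}}\label{appB}

Put $\Sigma(t):=K_0+\int_t^T\ell$. Starting from $(t,x)$, the expected running and terminal rewards of any strategy are bounded in modulus by $C\Sigma(t)\jp x^2$. Costs are nonnegative, and never switching is allowed. This gives the bound on $|v|$. It also shows that, under the optimal rule from \eqref{max}, the number $N_{[t,T]}$ of switches in $[t,T]$ satisfies
\begin{equation}\label{bmo}
\E[N_{[t,T]}\mid\mathcal F_t]\le C\Sigma(t)\jp{X_t}^2,\qquad t\in\T .
\end{equation}

Run this optimal rule for $\mm$ from $(s,x,i,k)$. Run $(X',I',\bar\alpha')$ for $\mm'$ from $(s,x',i,k)$, with the same Brownian motions. Let the two regimes jump together at the minimum of their rates, until the first time $\vartheta$ at which they differ. The second controller copies the first before $\vartheta$ and never switches afterwards. Put
\[
\Delta_t:=\sup_{s\le u\le t\wedge\vartheta}|X_u-X'_u|,\qquad\Xi_t:=\sup_{s\le u\le t}(\jp{X_u}+\jp{X'_u}).
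\]
Gronwall's inequality gives $\E\Delta_t^2\le CD_t^2$. The intensity of $\vartheta$ is at most $C(\Delta_u+\cW_1(m_u,m'_u))$. With the conditional moment bound after $\vartheta$, this gives
\[
\E[\Xi_t^2;\vartheta\le t]\le C\,\E[\Xi_\vartheta^2;\vartheta\le t]\le C\,\E\int_s^t\Xi_u^2\big(\Delta_u+\cW_1(m_u,m'_u)\big)du\le C\,\Xi_s^2D_t .
\]
Before $\vartheta$, the running rewards differ by at most $C\Xi_t^2(\ell(t)\Delta_t+K_0\cW_1(m_t,m'_t))$. The factor is $K_0$ rather than $\ell$ because $\phi^2$ does not depend on $q$. After $\vartheta$ they differ by at most $C\ell(t)\Xi_t^2$. The terminal rewards are treated in the same way. So the expected rewards differ by at most $C\Xi_s^2(K_0D_T+\int_s^T\ell D_t\,dt)$.

At a switching time $t$, the second controller pays at most $C\Pi_t$ more than the first, where $\Pi:=\Xi\Delta$ is adapted and nondecreasing. Set $\Pi_{s-}:=0$. The sum of $\Pi_t$ over the switching times is $\int_{[s,T]}N_{[t,T]}\,d\Pi_t$. On each grid interval, condition at its right endpoint and use \eqref{bmo}. Since $\Sigma$ is nonincreasing, the expectation of this sum is at most
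\[
C\,\E\Big[\Xi_T^2\int_{[s,T]}\Sigma\,d\Pi\Big]=C\,\E\Big[\Xi_T^2\Big(K_0\Pi_T+\int_s^T\ell\,\Pi_t\,dt\Big)\Big]\le C\,\Xi_s^3\Big(K_0D_T+\int_s^T\ell D_t\,dt\Big).
\]
The gain of the second controller is at most $v^{\phi,\mm'}(s,x',i,k)$. This proves one inequality, and the other follows by symmetry. The argument from $s-$ is identical.\qed

\end{document}
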